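\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\be}{\bar{\eta}}
\DeclareMathOperator{\dist}{dist}

\title{On the Convergence Rate of Gallager's\\ Minimum Delay Routing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gallager's algorithm of 1977 is the classical distributed method for minimum delay routing. Each node adjusts the fractions in which it splits traffic among its neighbors, and a blocking rule keeps every iterate free of loops. The algorithm converges to a global optimum, but to our knowledge no bound on its number of iterations is available. In this work, we determine its convergence rate by viewing it as a policy gradient method with a convex objective. Our main tool is a gradient domination inequality over a window of $n$ iterations, where $n$ is the number of nodes. It has no distribution mismatch coefficient, so it remains valid when some nodes carry no traffic. For smooth convex link costs, we show that the unmodified algorithm is $\epsilon$-optimal after $\mathcal O(1/\epsilon)$ iterations, with constants polynomial in the problem parameters. For strongly convex costs it converges linearly, and the linear rate has a threshold: the time constant is polynomial with one or two destinations and can be exponential in $n$ with three. The same lower bound shows that the exponent of $1/\epsilon$ cannot be reduced. The results extend to the scaled projection method of Bertsekas, Gafni and Gallager. Finally, we show that blocking stalls the algorithm when marginal costs are small, and that a vanishing toll per hop removes this effect.
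\end{abstract}

\section{Introduction}

Minimum delay routing asks how to carry given traffic demands through a network so that a sum of convex link costs is as small as possible. \citet{gallager77} gave a distributed algorithm in which a node stores only the fraction of traffic for each destination that it forwards to each neighbor. The network stays in operation while the algorithm runs, so every iterate must deliver all traffic without loops. This design underlies second derivative routing methods \citep{bgg84}, virtual circuit routing \citep{segall79} and cross-layer control of wireless networks \citep{xiyeh08}. Origin-based algorithms for road traffic assignment are close relatives \citep{bargera02}.

The total cost is convex in the link flows but not in the routing fractions. The same structure appears in reinforcement learning with general utilities, where the objective is concave in the occupancy measure but not in the policy. For that problem, \citet{barakat25} freeze the gradient of the utility, treat it as the reward of an ordinary dynamic program, and obtain a gradient domination inequality from the one for linear rewards. In routing, the fractions are the policy, the link flows are the occupancy measure, and the dynamic program is a shortest path problem.

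Gallager proved that the cost of his iterates tends to the optimum. As far as we know, the guarantees for his algorithm have remained asymptotic since then. Two obstacles stand in the way of a rate:
\begin{itemize}[leftmargin=*]
\item The gradient with respect to the fractions of a node vanishes when the node carries no traffic. The best route may pass through such idle nodes. Stationary points can then be suboptimal, and the mismatch coefficient in the gradient domination inequality is infinite.
\item To avoid loops, a node is forbidden to start using certain neighbors. The forbidden set changes discontinuously from one iteration to the next, and it may contain the best neighbor.
\end{itemize}

\noindent\textbf{Main contributions.} We overcome both obstacles and obtain the following results.
\begin{itemize}[leftmargin=*]
\item We prove a multi-step gradient domination inequality. If the cost decreases little during $n$ consecutive iterations, then the last of these iterates is nearly optimal. No lower bound on the traffic at any node is needed (cf.\ Sec.~\ref{sec:gd}).
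\item We deduce an $\mathcal O(1/\epsilon)$ iteration bound for convex costs and a linear rate for strongly convex costs, such as the M/M/1 delay. With at most two destinations, the linear rate has a polynomial time constant (cf.\ Sec.~\ref{sec:rates}).
\item We construct networks with three destinations and identical link costs on which reducing the optimality gap by a constant factor takes exponentially many iterations. They show that both the exponent of $1/\epsilon$ and the restriction to two destinations are sharp (cf.\ Sec.~\ref{sec:lower}).
\item Our bounds contain a burn-in term that grows as the smallest marginal cost tends to zero. We show that such a term is unavoidable for the original algorithm, and we remove it by adding a vanishing toll to every link (cf.\ Sec.~\ref{sec:toll}).
\end{itemize}

\noindent\textbf{Related Works.} Asymptotic convergence of node-based methods is treated by \citet{gallager77}, \citet{bgg84} and \citet{xiyeh08}. \citet{vutukury99} trade optimality for responsiveness, and \citet{halo15} give a convergent link-state alternative. Rates are known for other kinds of routing algorithms. Gradient projection on path flows converges linearly \citep{bg82}, including in the asynchronous model of \citet{tb86}, as shown by \citet{luotseng94}. There the problem is convex in the variables being updated, and each source maintains its paths explicitly. Flow deviation \citep{fratta73} has the $\mathcal O(1/k)$ rate of the Frank--Wolfe method, but it mixes shortest path trees and can create loops. Primal-dual methods such as that of \citet{wangshroff17} have iterates that need not conserve flow. On the reinforcement learning side, the inequality of \citet{barakat25} builds on \citet{agarwal21}, and \citet{bhandari21} analyze policy gradient methods through their resemblance to policy iteration. \citet{liu26} use projected gradient updates of a policy for Markovian traffic assignment. Section~\ref{sec:comparison} compares our proofs with the closest of these works.

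\noindent\textbf{Notation.} We write $\ps{\cdot,\cdot}$ for the Euclidean inner product, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\dist_1$ for the $\ell_1$ distance to a set. Quantities at iteration $k$ carry the argument $(k)$. When a single iteration is discussed, primes mark the values after it.

\section{Problem Formulation}\label{sec:problem}

\noindent\textbf{Network with convex link costs.} Let $(N,E)$ be a directed graph with $n\ge2$ nodes and maximum out-degree $\nu$. It has no self-loops or parallel links, and opposite links are allowed. There are $J$ destinations. For a destination $j$, let $N_j$ be the set of nodes from which $j$ is reachable, and let $E_j$ be the set of links $(i,m)$ with $i\in N_j\setminus\{j\}$ and $m\in N_j$. Traffic for $j$ enters at $i\in N_j\setminus\{j\}$ at rate $r_i^j\ge0$. The total input is $R:=\sum_{i,j}r_i^j>0$.

Let $X$ be the set of flows $x=(x^j)_j$ such that $x^j\in\R_+^E$ is supported on $E_j$ and has net outflow $r_i^j$ at every $i\in N_j\setminus\{j\}$. The link flow is $f(x):=\sum_jx^j$, and the problem is
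\begin{equation}\label{eq:problem}
D^\star:=\min_{x\in X}D(f(x)),\qquad D(f):=\sum_{e\in E}D_e(f_e).
\end{equation}
We denote the set of minimizers by $X^\star$.

\begin{assumption}[Link costs]\label{as:cost}
There are $c,M>0$ such that each $D_e:[0,\infty)\to\R$ is convex and differentiable, $D_e'\ge c$, and $D_e'$ is $M$-Lipschitz.
\end{assumption}

Costs that blow up at a link capacity are covered in Remark~\ref{rem:mm1}.

\noindent\textbf{Routing fractions and marginal costs.} From now on we omit the index $j$ when the destination is fixed. A \emph{routing} $\phi$ specifies, for each $j$ and each $i\in N_j\setminus\{j\}$, a probability vector $\phi_i=(\phi_{im})_m$ on the neighbors $m$ with $(i,m)\in E_j$. A link is \emph{used} if $\phi_{im}>0$. The routing is \emph{loop-free} if, for each destination, the used links contain no directed cycle. A loop-free routing determines the node traffic $t$ and a flow $x\in X$ by
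\[
t_i=r_i+\sum_at_a\phi_{ai},\qquad x_{im}=t_i\phi_{im}.
\]
The \emph{length} of a link is its marginal cost $\ell_e:=D_e'(f_e)$. The marginal costs to the destination are
\[
v_j=0,\qquad q_{im}=\ell_{im}+v_m,\qquad v_i=\ps{\phi_i,q_i}.
\]
Thus $v_i$ is the expected length of the route from $i$, and $\partial D/\partial\phi_{im}=t_iq_{im}$. A used link $(a,b)$ is \emph{improper} if $v_a\le v_b$. A link is \emph{downstream} of $m$ if it lies on a path of used links starting at $m$. We call a neighbor $m$ \emph{safe} for $i$ if $v_m<v_i$ and no improper link is downstream of $m$.

\noindent\textbf{Algorithms.} The initial routing is any loop-free routing. At each iteration, a set of \emph{active} pairs $(i,j)$ update simultaneously, using the current values of $t$, $v$ and $q$. The other pairs keep their fractions. Every pair is active at least once in any $B$ consecutive iterations. We consider two updates with step size $\eta>0$.
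\begin{itemize}[leftmargin=*]
\item \emph{Gallager's update} \citep{gallager77}. A neighbor $m$ is blocked for $i$ if $\phi_{im}=0$ and there is an improper link $(a,b)$ downstream of $m$ such that $t_a\phi_{ab}\ge\eta(q_{ab}-v_a)$ or $(a,j)$ is inactive. Let $m_i^\circ$ minimize $q_{im}$ over the unblocked neighbors. From each other unblocked neighbor $m$, node $i$ moves the fraction
\begin{equation}\label{eq:gallager}
\xi_{im}:=\min\big\{\phi_{im},\ \eta\,(q_{im}-q_{im_i^\circ})/t_i\big\}
\end{equation}
to $m_i^\circ$, with $\xi_{im}:=\phi_{im}$ if $t_i=0$. The original algorithm is the case $B=1$, in which no pair is ever inactive.
\item \emph{Scaled projection} \citep{bgg84}. A neighbor $m$ is blocked for $i$ if $\phi_{im}=0$ and $m$ is not safe. The vector $\phi_i'$ minimizes
\begin{equation}\label{eq:bgg}
\ps{q_i,\psi}+\frac{t_i}{2\eta}(\psi-\phi_i)^\top S_i(\psi-\phi_i)
\end{equation}
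over the probability vectors $\psi$ that vanish on blocked neighbors. The symmetric matrix $S_i$ has eigenvalues in $[1,\kappa]$ and may change at every iteration.
\end{itemize}

Our analysis uses only three properties of these updates. Define the shifted fraction and the gain of node $i$ by
\[
\xi_i:=\tfrac12\|\phi_i'-\phi_i\|_1,\qquad g_i:=\ps{\phi_i-\phi_i',q_i}.
\]

\begin{definition}\label{def:adm}
Let $0<\ue\le\be$. A sequence of routings following an activation schedule as above is \emph{$(\ue,\be)$-admissible} if:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item every routing in the sequence is loop-free;
\item at every iteration, $g_i\ge t_i\xi_i^2/\be$ for every pair;
\item at every iteration and for every active pair, $q_{im}\le q_{i\tilde m}+t_i\xi_i/\ue$ whenever $\phi'_{im}>0$ and $\tilde m$ is safe for $i$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:adm}
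Let Assumption~\ref{as:cost} hold. Gallager's update generates an $(\eta,\nu\eta)$-admissible sequence. The scaled projection generates an $(\eta/(2\kappa),\nu\eta)$-admissible sequence.
\end{proposition}

The proof is in Appendix~\ref{app:adm}.

\section{Gradient Domination Without a Mismatch Coefficient}\label{sec:gd}

We first explain what the argument of \citet{barakat25} gives for routing. Freeze the lengths $\ell$, and let $\hat f$ and $\hat t$ be the link flow and node traffic of a shortest path routing. Convexity and the performance difference identity yield
\begin{equation}\label{eq:onestep}
D(f)-D^\star\le\ps{\ell,f-\hat f}\le\Big(\max_{i,j}\frac{\hat t_i^j}{t_i^j}\Big)\sum_{i,j}t_i^j\Big(v_i^j-\min_mq_{im}^j\Big).
\end{equation}
The sum measures first-order stationarity. The coefficient in front of it is infinite as soon as the shortest path routing sends traffic through an idle node.

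We keep the first inequality in \eqref{eq:onestep} and replace the second. Both updates divide their step by $t_i$, so a node with little traffic performs nearly a full step of policy iteration. Such a step may not lower the cost at all, but it passes shortest path information one hop upstream. We therefore measure progress over a window of iterations.

\begin{assumption}[Step size]\label{as:step}
The sequence $(\phi(k))_{k\ge0}$ is $(\ue,\be)$-admissible with $\be\le1/(2Mn^2J)$.
\end{assumption}

For both updates this holds when $\eta\le1/(2Mn^2J\nu)$. This range contains the value $1/(Mn^6)$ used in Gallager's convergence proof. We write
\[
\delta_k:=D(f(k))-D^\star,\qquad\Gamma:=\frac{2n^2B\,\be}{\ue^2}.
\]
For the original algorithm, $\Gamma=2n^2\nu/\eta$. The next lemma describes a single iteration. In it, $W_j$ is the rate of traffic for $j$ whose route changes. The proof is in Appendix~\ref{app:step}.

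\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:cost} and~\ref{as:step} hold. For every iteration there are numbers $W_j\ge0$ such that, for all $j$ and all $i\in N_j\setminus\{j\}$:
\begin{enumerate}[(i)]
\item $t_i\xi_i\le W_j$, \ $\|(x^j)'-x^j\|_\infty\le W_j$ \ and \ $\|(x^j)'-x^j\|_1\le2nW_j$;
\item $D(f)-D(f')\ge\frac1{2n\be}\sum_jW_j^2$;
\item $v_i'\le\ps{\phi_i',q_i}+(n-1)\|\ell'-\ell\|_\infty\le v_i+(n-1)\|\ell'-\ell\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}[\textbf{Multi-step gradient domination}]\label{thm:gd}
Let Assumptions~\ref{as:cost} and~\ref{as:step} hold. Let $k_0\ge0$, $k_1:=k_0+nB$ and $\Delta:=\delta_{k_0}-\delta_{k_1}$. If $\Delta\le c^2/(16\Gamma)$, then
\begin{equation}\label{eq:gd}
\delta_{k_1}\le2\sqrt{\Gamma\Delta}\ \min\big\{R,\ \dist_1(x(k_1),X^\star)\big\}.
\end{equation}
\end{theorem}

We point out three features of this statement:
\begin{itemize}[leftmargin=*]
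\item The quantity $\sqrt{\Gamma\Delta}$ plays the role of a gradient norm. No ratio of traffic rates appears.
\item The first term of the minimum gives the sublinear rate, and the second gives the linear rate.
\item The condition on $\Delta$ is what blocking costs. Since the cost never increases, the condition fails in at most $16\Gamma\delta_0/c^2$ disjoint windows.
\end{itemize}

\begin{proof}
\emph{Step 1: the lengths are almost frozen.} Let $\omega_k:=\max_jW_j(k)/\ue$, and set
\[
\Omega:=\sum_{k=k_0}^{k_1-1}\omega_k,\qquad\sigma:=\sum_{k=k_0}^{k_1-1}\|\ell(k+1)-\ell(k)\|_\infty.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:step}(ii) give $\Omega^2\le nB\sum_k\omega_k^2\le\Gamma\Delta$. Lemma~\ref{lem:step}(i) gives $\|\ell(k+1)-\ell(k)\|_\infty\le MJ\ue\,\omega_k\le\omega_k/(2n^2)$. Hence
\begin{equation}\label{eq:small}
\Omega\le\sqrt{\Gamma\Delta}\le c/4,\qquad n^2\sigma\le\Omega/2.
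\end{equation}

Fix a destination $j$. Put $\bar\ell:=\ell(k_1)$, and let $d_i$ be the distance from $i$ to $j$ in $(N_j,E_j)$ under $\bar\ell$. The \emph{reduced length} of a link of $E_j$ is $\tilde\ell_{im}:=\bar\ell_{im}+d_m-d_i\ge0$. Routes have at most $n-1$ links, so for $k_0\le k\le k_1$,
\begin{equation}\label{eq:low}
v_i(k)\ge d_i-(n-1)\sigma\ge d_i-\Omega/4,\qquad q_{im}(k)\ge d_i+\tilde\ell_{im}-n\sigma.
\end{equation}
Applying Lemma~\ref{lem:step}(iii) repeatedly gives, for $k_0\le h<k\le k_1$,
\begin{equation}\label{eq:up}
v_i(k)\le\ps{\phi_i(h+1),q_i(h)}+(n-1)\sigma.
\end{equation}

\emph{Step 2: the nodes settle in order of distance.} As in Dijkstra's algorithm, list $N_j$ as $i_0=j,i_1,i_2,\dots$ in order of nondecreasing $d$. For $p\ge1$, choose an iteration $h_p$ with $k_0+(p-1)B\le h_p<k_0+pB$ at which $(i_p,j)$ is active. Define
\[
\beta_p:=\sum_{s=1}^p(\omega_{h_s}+n\sigma),\qquad\beta_0:=0.
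\]
The $h_s$ are distinct, so $\beta_p\le3\Omega/2$ by \eqref{eq:small}. We claim that, for $k_0+pB\le k\le k_1$:
\begin{enumerate}[(a)]
\item $v_{i_p}(k)\le d_{i_p}+\beta_p$;
\item every link out of $i_p$ used by $\phi(k)$ has reduced length at most $3\Omega/2$, ends in $\{i_0,\dots,i_{p-1}\}$, and is not improper.
\end{enumerate}

The case $p=0$ is trivial. Let $p\ge1$ and $i:=i_p$, and assume the claim for all smaller indices. Let $m^\star$ follow $i$ on a shortest path under $\bar\ell$. Then $d_{m^\star}\le d_i-c$, so $m^\star$ precedes $i$ in the list. Consider any $k$ with $k_0+(p-1)B\le k\le k_1$. By (b), the used paths from $m^\star$ stay in $\{i_0,\dots,i_{p-1}\}$ and contain no improper link. By (a), \eqref{eq:small} and \eqref{eq:low},
\[
v_{m^\star}(k)\le d_i-c+3\Omega/2<d_i-\Omega/4\le v_i(k).
\]
Thus $m^\star$ is safe for $i$ at all these times.

Let $h$ be any iteration with $h_p\le h<k_1$ at which $(i,j)$ is active. By (A3) and Lemma~\ref{lem:step}(i), every link $(i,m)$ used by $\phi(h+1)$ satisfies
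\begin{equation}\label{eq:greedy}
q_{im}(h)\le q_{im^\star}(h)+\omega_h\le d_i+\sigma+\beta_{p-1}+\omega_h.
\end{equation}
Taking $h=h_p$ in \eqref{eq:greedy} and \eqref{eq:up} proves (a).

For (b), fix $k$ with $k_0+pB\le k\le k_1$, and let $h$ be the last iteration before $k$ at which $(i,j)$ is active. Then $h\ge h_p$ and $\phi_i(k)=\phi_i(h+1)$. In particular, $h$ differs from $h_1,\dots,h_{p-1}$. For a used link $(i,m)$, inequalities \eqref{eq:low} and \eqref{eq:greedy} together with $p\le n-1$ give
\[
\tilde\ell_{im}\le(n+1)\sigma+\beta_{p-1}+\omega_h\le\Omega+(pn+1)\sigma\le3\Omega/2.
\]
Hence $d_m\le d_i-c+3\Omega/2<d_i$, and $m$ precedes $i$. Applying (a) to $m$, we obtain
\[
v_m(k)\le d_i-c+3\Omega<d_i-\Omega/4\le v_i(k),
\]
so the link is not improper. This proves the claim.

\emph{Step 3: from frozen lengths to the convex cost.} Write $x:=x(k_1)$ and let $x^\star\in X^\star$. By flow conservation, every $z\in X$ satisfies $\ps{\bar\ell,z^j}=\ps{\tilde\ell^j,z^j}+\sum_ir_i^jd_i^j$. Convexity therefore gives
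\begin{equation}\label{eq:lin}
\delta_{k_1}\le\ps{\bar\ell,f(x)-f(x^\star)}=\sum_j\ps{\tilde\ell^j,x^j-x^{\star j}}.
\end{equation}
Reduced lengths are nonnegative. By (a), the right-hand side of \eqref{eq:lin} is at most
\[
\sum_j\ps{\tilde\ell^j,x^j}=\sum_{i,j}r_i^j\big(v_i^j(k_1)-d_i^j\big)\le\tfrac32\Omega R.
\]
Moreover, $x^j-x^{\star j}$ is positive only on used links. By (b), the right-hand side of \eqref{eq:lin} is also at most $\frac32\Omega\|x-x^\star\|_1$. Minimizing over $x^\star$ and using $\Omega\le\sqrt{\Gamma\Delta}$ proves \eqref{eq:gd}.
\end{proof}

\section{Iteration Complexity of Loop-Free Routing}\label{sec:complexity}

This section turns Theorem~\ref{thm:gd} into iteration bounds and shows in which respects they are sharp. The proofs are in Appendix~\ref{app:complexity}.

\subsection{Rates for Convex and Strongly Convex Costs}\label{sec:rates}

\begin{theorem}[\textbf{Convex link costs}]\label{thm:convex}
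Let Assumptions~\ref{as:cost} and~\ref{as:step} hold, and let $0<\epsilon<\delta_0$. Then $\delta_k\le\epsilon$ for every
\[
k\ge nB\left\lceil\frac{8\Gamma R^2}{\epsilon}+\frac{16\Gamma\delta_0}{c^2}+\log_2\frac{\delta_0}{\epsilon}\right\rceil.
\]
\end{theorem}

For the original algorithm, the leading term is $16n^3\nu R^2/(\eta\epsilon)$.

The usual delay models are strongly convex in the link flows. With several destinations they are still not strongly convex in $x$, because different destinations can exchange traffic without changing $f(x)$.

\begin{assumption}[Strong convexity]\label{as:sc}
Each $D_e$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

Under this assumption the optimal link flow $f^\star$ is unique, and $X^\star=\{x\in X:f(x)=f^\star\}$. Let $\theta$ be a constant such that
\begin{equation}\label{eq:hoffman}
\dist_1(x,X^\star)\le\theta\,\|f(x)-f^\star\|_2\qquad\text{for all }x\in X.
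\end{equation}
The theorem of \citet{hoffman52} states that the distance from a point to a nonempty polyhedron $\{z:Az\le b\}$ is at most a constant times the norm of its constraint violation, where the constant depends only on $A$ and the norms. Hence \eqref{eq:hoffman} holds with a finite $\theta$ that depends only on the graph and the set of destinations.

\begin{theorem}[\textbf{Strongly convex link costs}]\label{thm:sc}
Let Assumptions~\ref{as:cost} to~\ref{as:sc} hold, and let $0<\epsilon<\delta_0$. Then $\delta_k\le\epsilon$ for every
\[
k\ge nB\left\lceil\Big(1+\frac{8\Gamma\theta^2}{\mu}\Big)\ln\frac{\delta_0}{\epsilon}+\frac{16\Gamma\delta_0}{c^2}\right\rceil,
\]
and the flows $x(k)$ converge geometrically to a point of $X^\star$. If $J\le2$, one can take $\theta=3n\sqrt{|E|}$.
\end{theorem}

\begin{remark}[\textbf{Link capacities}]\label{rem:mm1}
Suppose $D_e$ is nonnegative, convex and twice continuously differentiable on $[0,C_e)$, with $D_e'(0)>0$ and $D_e\to\infty$ at $C_e$. Let the initial cost $D_0$ be finite. Beyond the point where $D_e=D_0+1$, replace $D_e$ by its second-order Taylor polynomial at that point. The modified costs satisfy Assumption~\ref{as:cost}. The two objectives have the same sublevel set $\{D\le D_0\}$ and agree near it, and by Lemma~\ref{lem:step}(ii) the iterates never leave this set. Our upper bounds therefore apply to the original costs. For the M/M/1 cost $D_e(f)=f/(C_e-f)$, Theorems~\ref{thm:gd} to~\ref{thm:sc} hold with $c=1/C_{\max}$, $\mu=2/C_{\max}^2$ and $M=2(D_0+2)^3/C_{\min}^2$.
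\end{remark}

\subsection{An Exponential Lower Bound for Three Destinations}\label{sec:lower}

The polynomial linear rate does not survive the addition of a third destination. It fails even on acyclic networks in which all routes have at most two hops.

\begin{theorem}[\textbf{Three destinations}]\label{thm:lower}
For every integer $p\ge1$ there are an acyclic network with $n=6p+7$ nodes and $J=3$ destinations, inputs with $R\le n$, and an initial routing with the following property. Give all links the same cost function, satisfying Assumptions~\ref{as:cost} and~\ref{as:sc}, and let $\epsilon_p:=\mu/(128\,n^24^p)$. Then $\delta_0\le96(M/\mu)\epsilon_p$. However, if a sequence satisfies Assumption~\ref{as:step} and $\delta_k\le\epsilon_p$, then
\[
k\ \ge\ \frac{\mu}{3072\,Mn^3}\cdot\frac1{\be\,\epsilon_p}\ \ge\ 4^p.
\]
\end{theorem}

Take $D_e(f)=f+f^2/2$, so that $c=\mu=M=1$. Reducing the gap by a factor of $96$ then takes $2^{\Omega(n)}$ iterations. Since $n=\mathcal O(\log(1/\epsilon_p))$, no bound of the form $\mathrm{poly}(n,R)\,\epsilon^{-\alpha}$ with $\alpha<1$ can hold, even for these quadratic costs. No routing in the construction loads a link above $1$, so the theorem also applies to M/M/1 links of capacity $2$.

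\subsection{The Cost of Blocking and Its Removal}\label{sec:toll}

Theorems~\ref{thm:convex} and~\ref{thm:sc} contain a burn-in term that diverges as $c\to0$. Some such term is necessary, because an improper link with a small marginal cost drains slowly and blocks upstream nodes in the meantime.

\begin{proposition}\label{prop:block}
For all $c,\eta\in(0,1/4]$ there is an instance satisfying Assumption~\ref{as:cost}, with $n=4$, $J=1$, $R=2$, $M=1$ and $\delta_0\le3$, on which the original algorithm has $\delta_k\ge3/4$ for all $k\le1/(16\eta c)$.
\end{proposition}

\noindent\textbf{Vanishing tolls.} Let $G_0\ge\delta_0$ be a known positive bound and put $G_s:=2^{-s}G_0$. In phase $s=0,1,\dots$, run either update for $nBT_s$ iterations with the costs $D_e(f)+\tau_sf$. Each phase starts from the last routing of the previous one. The only change to the protocol is that every node adds $\tau_s$ to its link lengths.

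\begin{theorem}[\textbf{Rates without burn-in}]\label{thm:toll}
Let Assumption~\ref{as:cost} hold with $c=0$ allowed. Let $\eta\le1/(2Mn^2J\nu)$, $0<\epsilon<G_0$ and $S:=\lceil\log_2(G_0/\epsilon)\rceil$. With either schedule below, all iterates are loop-free, and the routing after $S$ phases is $\epsilon$-optimal for the original costs.
\begin{enumerate}[(i)]
\item Take $\tau_s=G_s/(8nR)$ and $T_s=\lceil32\Gamma G_s/\tau_s^2+64\Gamma R^2/G_s+4\rceil$. The total number of iterations is $\mathcal O(n^3B\Gamma R^2/\epsilon+nBS)$.
\item Under Assumption~\ref{as:sc}, take $\tau_s=\sqrt{\mu G_s/(8|E|)}$ and $T_s=\lceil32\Gamma G_s/\tau_s^2+24\Gamma\theta^2/\mu+3\rceil$. The total number of iterations is $\mathcal O\big(nBS\,(1+\Gamma(|E|+\theta^2)/\mu)\big)$.
\end{enumerate}
\end{theorem}

\subsection{Novelty and Relation to Earlier Analyses}\label{sec:comparison}

\noindent\textbf{Comparison to \citet{gallager77} and \citet{bgg84}.} The updates, the blocking rules and the proof of loop freedom are theirs. Gallager also proved a descent inequality, which Lemma~\ref{lem:step}(ii) extends to larger steps. His sufficient condition for optimality says that all used links minimize $q_{im}$, even at idle nodes. He passes from descent to this condition by compactness, which gives no rate. Theorem~\ref{thm:gd} is a quantitative replacement for that step.

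\noindent\textbf{Comparison to \citet{barakat25}.} From their work we take the reduction of a convex objective to a dynamic program with frozen marginal costs. Their inequality concerns a single policy in a discounted problem and contains a mismatch coefficient. Ours concerns a window of iterates in an undiscounted problem with blocked actions. The additional observation is that slow descent both freezes the marginal costs and makes every update nearly greedy, whatever the traffic at the node.

\noindent\textbf{Other borrowed ideas.} Lemma~\ref{lem:step} uses the performance difference identity of \citet{kakade02}. Error bounds were used to obtain linear rates for path-based routing by \citet{luotseng94}. The networks of Theorem~\ref{thm:lower} were suggested by the universality of $r\times c\times3$ transportation polytopes \citep{deloera06}, although our proof is direct. Adding a constant to link lengths is a classical way to damp routing oscillations \citep{bertsekas82}, and halving a regularizer between phases is standard in convex optimization \citep{allenzhu16}.

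\section{Conclusion}

We have shown that Gallager's algorithm and its scaled projection variant reach accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations with polynomial constants, and that this exponent is optimal for the step sizes considered. For strongly convex costs the convergence is linear, with a polynomial time constant for two destinations and an exponential one in the worst case for three.

Three questions remain. We have not optimized the powers of $n$. For the burn-in of the unmodified algorithm, our lower bound is of order $1/c$ and our upper bound is of order $1/c^2$. Finally, we allow nodes to update at different times but assume that they see current marginal costs, and delayed or noisy measurements would need a further argument.

\appendix

\section{Proofs for Sections~\ref{sec:problem} and~\ref{sec:gd}}

\subsection{Proof of Proposition~\ref{prop:adm}}\label{app:adm}

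Under both rules, a neighbor that is safe or already used is unblocked.

\noindent\textbf{Property (A1).} This is Gallager's argument, adapted to inactive pairs. Let $\phi$ be loop-free, and call a link \emph{new} if it is used by $\phi'$ but not by $\phi$. Every new link $(i,m)$ has $v_m<v_i$. For the scaled projection, this holds because $m$ is safe. For Gallager's update, $m=m_i^\circ$ and $v_i$ is an average of $q_i$ over unblocked neighbors, so $v_m<q_{im}\le v_i$.

Suppose that $\phi'$ uses a cycle. The cycle contains a new link. It also contains a link $(a,b)$ with $v_a\le v_b$, which is then not new and hence is improper. Walk backward along the cycle from $(a,b)$ to the first new link $(i,m)$. The link $(a,b)$ is downstream of $m$ under $\phi$. For the scaled projection, $m$ is therefore blocked for $i$, a contradiction. The same holds for Gallager's update if $(a,j)$ is inactive. If $(a,j)$ is active, then $q_{ab}>v_b\ge v_a\ge q_{am_a^\circ}$, so $b\ne m_a^\circ$. Since $\phi'_{ab}>0$, equation \eqref{eq:gallager} gives
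\[
t_a\phi_{ab}>\eta(q_{ab}-q_{am_a^\circ})\ge\eta(q_{ab}-v_a).
\]
Again $m$ is blocked for $i$, a contradiction.

\noindent\textbf{Properties (A2) and (A3) for Gallager's update.} Inactive pairs have $g_i=\xi_i=0$. For an active pair, $\xi_i=\sum_m\xi_{im}$ and
\[
g_i=\sum_m\xi_{im}(q_{im}-q_{im_i^\circ})\ge\frac{t_i}\eta\sum_m\xi_{im}^2\ge\frac{t_i\xi_i^2}{\nu\eta},
\]
where the sums run over the unblocked $m\ne m_i^\circ$. If $\phi_{im}'>0$ and $m\ne m_i^\circ$, then $t_i>0$ and the minimum in \eqref{eq:gallager} equals its second term. Thus $q_{im}-q_{im_i^\circ}=t_i\xi_{im}/\eta\le t_i\xi_i/\eta$. Since $q_{im_i^\circ}\le q_{i\tilde m}$ for every safe $\tilde m$, (A3) follows.

\noindent\textbf{Properties (A2) and (A3) for the scaled projection.} Let $u:=\phi_i'-\phi_i$. Its positive and negative parts each have mass $\xi_i$, so $4\xi_i^2/\nu\le\|u\|_2^2\le2\xi_i^2$. The vector $\phi_i$ is feasible in \eqref{eq:bgg}, and first-order optimality gives
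\[
g_i\ge\frac{t_i}{\eta}u^\top S_iu\ge\frac{t_i\xi_i^2}{\nu\eta}.
\]
If $\phi_{im}'>0$ and $\tilde m$ is safe, moving mass from $m$ to $\tilde m$ is a feasible direction at $\phi_i'$. Hence
\[
q_{im}-q_{i\tilde m}\le\frac{t_i}\eta\big((S_iu)_{\tilde m}-(S_iu)_m\big)\le\frac{t_i}\eta\sqrt2\,\kappa\|u\|_2\le\frac{2\kappa\,t_i\xi_i}\eta.
\]
This proves the proposition.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\noindent\textbf{Coupling the routes.} Fix $j$. Independently for each node $i$, draw a pair $(m_i,m_i')$ of next hops with marginals $\phi_i$ and $\phi_i'$ and with $\bP(m_i\ne m_i')=\xi_i$. Let $P_a$ and $P_a'$ be the routes from $a$ that follow $(m_i)_i$ and $(m_i')_i$, respectively. By (A1), both are simple paths ending at $j$. We have $t_i=\sum_ar_a\bP(i\in P_a)$ and $x_e=\sum_ar_a\bP(e\in P_a)$, and likewise with primes. Define
\[
W_j:=\sum_ar_a\,\bP(P_a\ne P_a').
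\]
The two bounds on $(x^j)'-x^j$ in (i) follow, because each path has fewer than $n$ links.

Whether a route reaches $i$ does not depend on the draw at $i$. Therefore
\[
\sum_ar_a\bP(i\in P_a,\ m_i\ne m_i')=t_i\xi_i,\qquad\sum_ar_a\bP(i\in P_a',\ m_i\ne m_i')=t_i'\xi_i.
\]
The event in the first sum implies $P_a\ne P_a'$. This gives $t_i\xi_i\le W_j$ and completes (i). Conversely, if $P_a\ne P_a'$, the node $i$ where the routes first separate lies on both of them and has $m_i\ne m_i'$. Hence $W_j\le\sum_i\min\{t_i,t_i'\}\xi_i$. By the Cauchy--Schwarz inequality and (A2),
\begin{equation}\label{eq:W}
W_j^2\le n\sum_it_i't_i\xi_i^2\le n\be\sum_it_i'g_i.
\end{equation}

\noindent\textbf{Policy improvement.} Let $w_i$ be the expected length of $P_i'$ under the old lengths $\ell$. Then $v_i-w_i=g_i+\sum_m\phi_{im}'(v_m-w_m)$. With $g_j:=0$, this unrolls to
\begin{equation}\label{eq:pdl}
v_a-w_a=\bE\sum_{i\in P_a'}g_i.
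\end{equation}
All gains are nonnegative, so $w_i\le v_i-g_i=\ps{\phi_i',q_i}\le v_i$. Also $v_i'\le w_i+(n-1)\|\ell'-\ell\|_\infty$. This proves (iii).

\noindent\textbf{Descent.} Multiplying \eqref{eq:pdl} by $r_a$ and summing gives $\ps{\ell,x^j-(x^j)'}=\sum_it_i'g_i$. By \eqref{eq:W}, this is at least $W_j^2/(n\be)$. By (i),
\[
\|f'-f\|_2^2\le\|f'-f\|_\infty\|f'-f\|_1\le2n\Big(\sum_jW_j\Big)^2\le2nJ\sum_jW_j^2.
\]
Smoothness and Assumption~\ref{as:step} now yield
\[
D(f)-D(f')\ge\ps{\ell,f-f'}-\frac M2\|f'-f\|_2^2\ge\Big(\frac1{n\be}-MnJ\Big)\sum_jW_j^2\ge\frac1{2n\be}\sum_jW_j^2,
\]
which is (ii).\qed

\section{Proofs for Section~\ref{sec:complexity}}\label{app:complexity}

For the first two proofs, split the iterations into consecutive windows of length $nB$. Write $\delta$ and $\delta'$ for the gaps at the start and at the end of a window. Call the window \emph{steep} if $\delta-\delta'>c^2/(16\Gamma)$. The gap is nonincreasing, so there are at most $16\Gamma\delta_0/c^2$ steep windows. Theorem~\ref{thm:gd} applies to all the others.

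\subsection{Proof of Theorem~\ref{thm:convex}}

Suppose that the gap exceeds $\epsilon$ after $T$ windows. Fewer than $\log_2(\delta_0/\epsilon)$ of them have $\delta'\le\delta/2$. In a window that is not steep and has $\delta'>\delta/2$, Theorem~\ref{thm:gd} gives $(\delta')^2\le4\Gamma R^2(\delta-\delta')$. Therefore
\[
\frac1{\delta'}-\frac1\delta=\frac{\delta-\delta'}{\delta\delta'}\ge\frac{\delta'}{4\Gamma R^2\delta}>\frac1{8\Gamma R^2}.
\]
The reciprocal of the gap is nondecreasing and stays below $1/\epsilon$, so there are fewer than $8\Gamma R^2/\epsilon$ such windows. Adding the three counts gives $T<8\Gamma R^2/\epsilon+16\Gamma\delta_0/c^2+\log_2(\delta_0/\epsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:sc}}

\noindent\textbf{Linear rate.} Strong convexity and optimality of $f^\star$ give
\begin{equation}\label{eq:growth}
D(f(x))-D^\star\ge\frac\mu2\|f(x)-f^\star\|_2^2\qquad\text{for all }x\in X.
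\end{equation}
In a window that is not steep, \eqref{eq:gd}, \eqref{eq:hoffman} and \eqref{eq:growth} give $\delta'\le2\sqrt{\Gamma(\delta-\delta')}\,\theta\sqrt{2\delta'/\mu}$. With $Q:=8\Gamma\theta^2/\mu$, this implies $\delta'\le Q(\delta-\delta')$, and hence $\delta'\le\delta\exp(-1/(1+Q))$. The iteration bound follows. By Lemma~\ref{lem:step},
\[
\|x(k+1)-x(k)\|_1\le2n\sum_jW_j(k)\le2n\sqrt{2nJ\be\,\delta_k}.
\]
The right-hand side decays geometrically. Thus $x(k)$ converges geometrically, and its limit is optimal.

\noindent\textbf{At most two destinations.} For $J=1$ we have $x=f(x)$, and $\theta=\sqrt{|E|}$ suffices. Let $J=2$, with destinations $1$ and $2$. Fix $x\in X$ and put $f:=f(x)$. For $y\in\R_+^E$, define lower and upper bounds by
\[
L_e(y):=y_e\mathbf 1\{e\notin E_2\},\qquad U_e(y):=y_e\mathbf 1\{e\in E_1\}.
\]
Then $L(f)\le x^1\le U(f)$. Let $Z$ be the set of $z\in\R^E$ that have the same net outflow as $x^1$ at every node and satisfy $L(f^\star)\le z\le U(f^\star)$. Since $f$ and $f^\star$ have the same net outflows, $z\in Z$ if and only if $(z,f^\star-z)\in X^\star$. In particular, $Z$ is nonempty.

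Choose $z\in Z$ minimizing $\|x^1-z\|_1$. The difference $x^1-z$ is a circulation. By flow decomposition, it equals $\sum_C\alpha_C\chi_C$ with $\alpha_C>0$. Here each $\chi_C$ is the signed incidence vector of a simple cycle in the underlying undirected multigraph, and its nonzero entries have the same signs as those of $x^1-z$.

Call a link \emph{tight} if $z_e=U_e(f^\star)<x_e^1$ or $z_e=L_e(f^\star)>x_e^1$. A tight link satisfies $|x_e^1-z_e|\le|f_e-f_e^\star|$. Every cycle $C$ contains a tight link, since otherwise $z+\alpha\chi_C$ would lie in $Z$ and be closer to $x^1$ for small $\alpha>0$. Consequently,
\[
\sum_C\alpha_C\le\sum_{e\text{ tight}}|x_e^1-z_e|\le\|f-f^\star\|_1.
\]
Each cycle has at most $n$ links, so $\|x^1-z\|_1\le n\|f-f^\star\|_1$. It follows that $\|x^2-(f^\star-z)\|_1\le(n+1)\|f-f^\star\|_1$. Thus
\[
\dist_1(x,X^\star)\le(2n+1)\|f-f^\star\|_1\le3n\sqrt{|E|}\,\|f-f^\star\|_2,
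\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{The network.} The destinations are $1,2,3$, with indices read modulo $3$. A \emph{relay of type $j$} has links to the destinations $j$ and $j+1$. The relays are $\mathsf X_0,\dots,\mathsf X_p$ of type $1$, $\mathsf Y_0,\dots,\mathsf Y_p$ of type $2$, and $\mathsf Z_0,\dots,\mathsf Z_p$ of type $3$. A \emph{source} $s=(u_1,u_2,u_3)$ has links to three relays, where $u_j$ has type $j$. The sources, with weights $w_s$ used below, are as follows for $0\le i<p$:
\[
\begin{array}{c|cccc}
s&s_0:=(\mathsf X_0,\mathsf Y_p,\mathsf Z_p)&(\mathsf X_i,\mathsf Y_i,\mathsf Z_p)&(\mathsf X_i,\mathsf Y_p,\mathsf Z_i)&(\mathsf X_{i+1},\mathsf Y_i,\mathsf Z_i)\\\hline
w_s&1&-2^{-i-1}&-2^{-i-1}&2^{-i-1}
\end{array}
\]
There are $n=3+3(p+1)+(3p+1)=6p+7$ nodes. Put $\rho:=1/(2n)$. Each source has input $2\rho$ for each destination. A relay adjacent to $n_u$ sources has input $(n-n_u)\rho$ for each of its two destinations. The total input is $R=6(p+1)n\rho=3(p+1)\le n$.

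A relay has one route to each of its destinations. A source $s$ has two routes to $j$, one through $u_j$ and one through $u_{j-1}$. Write their flows as $\rho+y_{s,j}$ and $\rho-y_{s,j}$, with $|y_{s,j}|\le\rho$. These variables parametrize $X$, and the link flow is $f=f^\circ+Ay$. The vector $f^\circ$ equals $2\rho$ on the links leaving sources and $n\rho$ on the links leaving relays. With $\mathbf e$ denoting unit vectors, column $(s,j)$ of $A$ is
\[
\mathbf e_{(s,u_j)}+\mathbf e_{(u_j,j)}-\mathbf e_{(s,u_{j-1})}-\mathbf e_{(u_{j-1},j)}.
\]
All link flows are at most $2n\rho=1$. Since all links have the same cost function, $A^\top\nabla D(f^\circ)=0$. Hence $y=0$ is optimal, and
\begin{equation}\label{eq:sandwich}
\frac\mu2\|Ay\|_2^2\le D(f)-D^\star\le\frac M2\|Ay\|_2^2.
\end{equation}

\noindent\textbf{The initial gap is small.} Start from $y_{s,j}=\rho w_s$ for all $s$ and $j$. On the link $(s,u_j)$, the vector $Ay$ equals $y_{s,j}-y_{s,j+1}=0$. On the two links leaving a relay $u$, it equals $\pm\rho\sum_{s\ni u}w_s$. From the table, this sum is $2^{-p}$ for $u\in\{\mathsf X_p,\mathsf Y_p,\mathsf Z_p\}$ and zero for every other relay. Thus $\|Ay\|_2^2=6\rho^24^{-p}$. Since $\epsilon_p=\mu\rho^24^{-p}/32$, we obtain
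\begin{equation}\label{eq:delta0}
\delta_0\le3M\rho^24^{-p}=96(M/\mu)\epsilon_p.
\end{equation}

\noindent\textbf{Accurate routings are far away.} Set $\zeta(\mathsf X_i):=2^i$ for $i\le p$. Set $\zeta(\mathsf Y_i)=\zeta(\mathsf Z_i):=-2^i$ for $i<p$, and $\zeta(\mathsf Y_p)=\zeta(\mathsf Z_p):=0$. The sum $\zeta(u_1)+\zeta(u_2)+\zeta(u_3)$ equals $1$ for $s_0$ and $0$ for every other source. Define $z\in\R^E$ on the links leaving a relay $u$ of type $j$ and on the links leaving a source $s$ by
\[
z_{(u,j)}=\zeta(u),\quad z_{(u,j+1)}=0,\qquad z_{(s,u_1)}=\zeta(u_2),\quad z_{(s,u_2)}=0,\quad z_{(s,u_3)}=-\zeta(u_3).
\]
Then $(A^\top z)_{s,j}=z_{(s,u_j)}+\zeta(u_j)-z_{(s,u_{j-1})}$. This is $0$ for $j=2,3$, and it is $\zeta(u_1)+\zeta(u_2)+\zeta(u_3)$ for $j=1$. Therefore $\ps{z,Ay}=y_{s_0,1}$ for every $y$. Also $\|z\|_2^2=4^p+7\sum_{i<p}4^i\le4^{p+1}$. By \eqref{eq:sandwich} and the Cauchy--Schwarz inequality,
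\[
D(f)-D^\star\ge\frac{\mu\,y_{s_0,1}^2}{8\cdot4^p}.
\]
A gap of at most $\epsilon_p$ thus requires $|y_{s_0,1}|\le\rho/2$, whereas $y_{s_0,1}=\rho$ initially.

\noindent\textbf{End of the proof.} By Lemma~\ref{lem:step}(i), iteration $h$ changes $y_{s_0,1}$ by at most $W_1(h)$. If $\delta_k\le\epsilon_p$, Lemma~\ref{lem:step}(ii) gives
\[
\frac{\rho^2}4\le\Big(\sum_{h<k}W_1(h)\Big)^2\le k\sum_{h<k}W_1(h)^2\le2kn\be\,\delta_0.
\]
Combining this with \eqref{eq:delta0}, we get
\[
k\ge\frac{4^p}{24\,nM\be}=\frac{\mu}{3072\,Mn^3\be\,\epsilon_p}.
\]
Since $\be\le1/(6Mn^2)$, this is at least $n4^p/4\ge4^p$.\qed

\subsection{Proof of Proposition~\ref{prop:block}}

The nodes are $s$, $a$, $b$ and the destination $j$, with inputs $r_s=r_a=1$. The link $(s,j)$ has cost $f+f^2/2$. The links $(s,a)$, $(a,j)$ and $(a,b)$ have cost $cf$, and the link $(b,j)$ has cost $4cf$. Initially $\phi_{sj}=1$ and $\phi_{ab}=\phi_{aj}=1/2$, so the initial cost is $3/2+3c\le3$.

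Suppose that $\phi_{sj}=1$ and $1/4\le\phi_{ab}\le1/2$. Then $t_a=1$, $q_{aj}=c$, $q_{ab}=5c$ and $c\le v_a\le3c<v_b$. The link $(a,b)$ is improper, and
\[
t_a\phi_{ab}\ge1/4\ge4\eta c\ge\eta(q_{ab}-v_a).
\]
Hence $a$ is blocked for $s$. The iteration leaves $\phi_{sj}=1$ and lowers $\phi_{ab}$ by $4\eta c$. By induction, $\phi_{sj}(k)=1$ for all $k\le1/(16\eta c)$, and the cost is then at least $3/2$. Sending all traffic through $(a,j)$ costs $3c\le3/4$, so $\delta_k\ge3/4$.\qed

\subsection{Proof of Theorem~\ref{thm:toll}}

Fix a phase and write $G:=G_s$ and $\tau:=\tau_s$. The tolled objective is $D^\tau(f):=D(f)+\tau\|f\|_1$. It satisfies Assumption~\ref{as:cost} with $c=\tau$ and the same $M$, and it has the same strong convexity constant as $D$. In case (ii) we take for $\theta$ a constant valid for all costs, as provided by Hoffman's theorem or by Theorem~\ref{thm:sc}. Proposition~\ref{prop:adm} gives loop freedom and Assumption~\ref{as:step}.

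The compact set $K:=\{x\in X:\|f(x)\|_1\le nR\}$ contains every flow whose components $x^j$ have no cycles. Removing cycles increases neither objective, so both attain their minima on $K$. Let $f^\star$ be the link flow of a minimizer of $D$ in $K$. For $x\in K$ with link flow $f$ and gap $\delta:=D(f)-D^\star$, we claim that
\begin{equation}\label{eq:toll}
\tau\,\big|\|f\|_1-\|f^\star\|_1\big|\le\frac\delta2+\frac G8.
\end{equation}
In case (i), the left-hand side is at most $\tau nR=G/8$. In case (ii), by \eqref{eq:growth}, it is at most $\tau\sqrt{2|E|\delta/\mu}\le\delta/2+\tau^2|E|/\mu=\delta/2+G/8$.

By \eqref{eq:toll}, the difference $D^\tau(f)-D^\tau(f^\star)$ lies between $\delta/2-G/8$ and $3\delta/2+G/8$. Its minimum over $K$ therefore lies in $[-G/8,0]$. Thus the optimality gap $\delta^\tau$ of the tolled problem satisfies
\[
\frac\delta2-\frac G8\le\delta^\tau\le\frac{3\delta}2+\frac G4.
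\]
If $\delta\le G$ at the start of the phase, then $\delta^\tau\le2G$. Theorem~\ref{thm:convex} in case (i), or Theorem~\ref{thm:sc} in case (ii), shows that $\delta^\tau\le G/8$ after $nBT_s$ iterations. At that point $\delta\le G/2$. By induction, the gap after $S$ phases is at most $G_S\le\epsilon$.

It remains to count iterations. In case (i), $T_s=\mathcal O(1+n^2\Gamma R^2/G_s)$ and $\sum_{s<S}1/G_s\le2/\epsilon$. In case (ii), $T_s=\mathcal O(1+\Gamma(|E|+\theta^2)/\mu)$ for every $s$. Summing $nBT_s$ over $s<S$ gives the stated bounds.\qed

\end{document}
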